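# Sharp Smoothness Thresholds and Efficient Confidence Tubes for Actively Sampled Integral Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral curve of a $C^\nu$ vector field on a compact $d$-dimensional Riemannian manifold is to be recovered from $N$ noisy tangent vectors. Chang, Hu and Mostajeran (2026) showed that a pilot and one further batch give maximum curve error of order $N^{-1/2}$ when $\nu>\max\{2,(d+4)/4\}$. We prove that two batches give this order if and only if $\nu\ge(1+\sqrt{2d-1})/2$. More generally, we find the minimax rate, without logarithmic factors, for every $\nu\ge1$ and every fixed number of batches. Above the threshold we also find the exact asymptotic constant. A design that does not use $\nu$ has a Gaussian error limit solving a linear stochastic differential equation, and it gives simultaneous geodesic confidence tubes with asymptotically exact coverage. For Gaussian noise, a suitable allocation of its last batch attains the local asymptotic minimax risk, or the smallest tube radius, among all fully sequential designs.

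**Keywords:** Batched design; Integral curve; Local asymptotic minimax risk; Riemannian manifold; Simultaneous confidence tube.

## 1 Introduction

Streamlines on a curved surface and transport routes in an ocean are often inferred from noisy measurements of local velocity. Only measurements near the route carry information about it, but the route is unknown when the survey begins. An instrument that can be redirected after each reading can follow its own current estimate. When measurements must be planned in a few campaigns, one needs to know how much accuracy this restriction costs.

We study the regression model
$$
Y_i=V(X_i)+\varepsilon_i\in T_{X_i}\mathcal M \tag{1.1}
$$
on a known manifold $\mathcal M$ of dimension $d$. The target is the integral curve of $V$ from a given point. Chang, Hu and Mostajeran (2026, Theorem 4.1 and Section 4.2) spend a fixed fraction of $N$ responses on a kernel pilot and place the rest around it. They obtain expected maximum error $O(N^{-1/2})$ when the field and the pilot density have smoothness $\nu>\max\{2,(d+4)/4\}$. They also obtain Gaussian limits along subsequences (their Theorem 4.4) and confidence tubes. They give no lower bound, which leaves two questions.

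- Q1: How much smoothness does the rate $N^{-1/2}$ require with two batches, or with $B$ batches, and what is the best rate below that level?
- Q2: What is the smallest constant in front of $N^{-1/2}$, and can a pilot with one further batch do as well as fully sequential sampling?

Most earlier theory concerns passive sampling. Koltchinskii, Sakhanenko and Cai (2007) prove a functional central limit theorem at the rate $n^{-2/(d+3)}$, and Sakhanenko (2011) gives minimax lower bounds for that setting. Sakhanenko (2015) studies rate acceleration for diffusion tensor data. Oh and Sakhanenko (2026) obtain joint limits for several curves under a uniform random design. Chen and Gao (2025) determine passive rates for integrals over submanifolds. Our one-batch exponent is their exponent for a curve, and we claim no novelty for it. For exact evaluations of the field, Kacewicz (2017) shows that nonadaptive information makes the cost of initial value problems grow with dimension.

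Several of our tools come from other problems. Two-stage sampling around a pilot is used for inverse regression by Tang, Banerjee and Michailidis (2011). Belitser, Ghosal and van Zanten (2012) use it, with replicates on a small grid, to locate a maximum. Our stepping estimator is analysed by the martingale and Gronwall arguments of stochastic approximation (Kushner and Yin, 2003). Nested perturbations give lower bounds for batched optimization in Duchi, Ruan and Yun (2018). Loginov et al. (2026) combine them, as we do, with a comparison run whose answers are truncated. For treatment effects, Hahn, Hirano and Karlan (2011) choose an allocation from a pilot, and Armstrong (2022) proves efficiency bounds over sequential designs.

Our answer to Q1 is that the minimax risk with $B$ batches has exact order $N^{-a_B}$, where
$$
a_0=0,\qquad a_b=\min\Big\{\frac12,\ \frac{\nu\{1+(d-1)a_{b-1}\}}{2\nu+d-1}\Big\}. \tag{1.2}
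$$
For $B\ge2$, this order is $N^{-1/2}$ exactly when $\nu$ is at least a threshold $\nu_B$, and
$$
\nu_2=\frac{1+\sqrt{2d-1}}2 .
$$
This lies below the earlier sufficient condition in every dimension, and it grows like $\sqrt d$ instead of $d$.

*Table 1. Smoothness needed for the rate $N^{-1/2}$, to two decimals.*

| $d$ | 2 | 3 | 5 | 13 | 41 |
|---|---|---|---|---|---|
| Two batches, sufficient condition of Chang et al. | $>2$ | $>2$ | $>2.25$ | $>4.25$ | $>11.25$ |
| Two batches, exact threshold $\nu_2$ | 1.37 | 1.62 | 2 | 3 | 5 |
| Three batches, exact threshold $\nu_3$ | 1.09 | 1.19 | 1.36 | 1.81 | 2.61 |

For Q2 we place all but a vanishing fraction of the responses on the pilot curve itself. A few responses off the curve correct for the displacement between the pilot and the current estimate. For every $\nu>\nu_B$, the error is then asymptotically the same as if the true curve had been sampled. Optimizing the distribution of responses over time gives a constant that no sequential design can improve under Gaussian noise. Thus two batches lose a power of $N$ below $\nu_2$, and above $\nu_2$ they do not lose even a constant factor.

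Section 2 sets out the assumptions. Sections 3 and 4 treat Q1 and Q2, and Section 5 discusses the scope of the results. All proofs are in Appendices A–C.

## 2 Model and geometry

The manifold $\mathcal M$ is smooth, compact and connected, has no boundary, and has dimension $d\ge2$ and distance $\rho$. We write $\operatorname{Log}_yz$ for a measurably chosen shortest vector with $\operatorname{Exp}_y(\operatorname{Log}_yz)=z$. For nearby points, $\mathcal P_{z\to y}$ is parallel transport along the minimizing geodesic. Given $x_0$ and $T$, the target solves
$$
\dot x_t=V(x_t),\qquad 0\le t\le T.
$$
The loss is $d_\infty(y,x)=\sup_t\rho(y_t,x_t)$, and estimators are random continuous curves.

Let $R_t$ be transport along $x$ back to $T_{x_0}\mathcal M$, which we identify with $\mathbb R^d$. Put $A_t=R_t(\nabla V)_{x_t}R_t^{-1}$ when $V$ is $C^1$. The $C^\nu$ norm, taken in a fixed finite atlas, controls derivatives up to order $k=\lceil\nu\rceil-1$ and the $(\nu-k)$-Hölder seminorm of those of order $k$. Thus $\nu=1$ means Lipschitz.

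A *$B$-batch design* takes at most $N$ responses in $B$ successive batches. The size and positions of a batch may depend on earlier batches and on independent random numbers. Positions may be repeated. A *sequential design* has $B=N$.

**Assumption 2.1.** For some $\nu\ge1$, the field belongs to the class $\mathcal V_\nu$ defined by $\|V\|_{C^\nu}\le M_V$ and
$$
\rho(x_s,x_t)\ge c_{\rm nr}|s-t|,\qquad s,t\in[0,T], \tag{2.1}
$$
where $c_{\rm nr}>0$.

**Assumption 2.2.** Given the past and the positions of a batch, its errors are independent and centered. They satisfy $\mathbb E e^{\langle u,\varepsilon_i\rangle}\le e^{\sigma^2|u|^2/2}$ conditionally, for all tangent vectors $u$.

**Assumption 2.3.** The positions in the first batch are independent, with a density $p$ such that $0<p_*\le p\le p^*$.

These conditions are weaker than those used for active estimation by Chang et al. (2026). In particular, $p$ is unknown and need not be continuous. Our procedures use $c_{\rm nr}$ and a bound $M_0$ for $\sup|V|$ over the class. The lower bounds do not impose Assumption 2.3, so they also cover designs that choose their first batch.

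Call $V$ *interior* if $\|V\|_{C^\nu}<M_V$ and (2.1) holds with a constant larger than $c_{\rm nr}$. A small multiple of a smooth field that does not vanish at $x_0$ is interior once $c_{\rm nr}$ is small enough.

*Notation.* Put $\delta=1/\log N$. Constants $c,C$ may depend on the geometry, $T$, $B$ and the constants in the assumptions. An event holds *with overwhelming probability* if it fails with probability $O(N^{-q})$ for every $q$, uniformly over the model class. If $N$ is too small for a construction to be defined, we return the constant curve.

## 3 Batched sampling for Q1

### 3.1 Curve estimation

We move along the curve in short steps and use each response at most once. The accumulated noise is then a martingale, and no derivative of the field has to be estimated.

Given $J$, put $\tau=T/J$, $t_j=j\tau$ and $y_0=x_0$. At step $j$ we form a velocity estimate with scalar weights $\pi_{ji}$ and follow a geodesic:
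$$
\hat v_j=\sum_i\pi_{ji}\,\mathcal P_{X_i\to y_j}Y_i,\qquad
\hat x_t=\operatorname{Exp}_{y_j}\{(t-t_j)\hat v_j\}\quad(t_j\le t\le t_{j+1}),\qquad y_{j+1}=\hat x_{t_{j+1}}. \tag{3.1}
$$
The step is *executed* if $\hat v_j$ is available, in the sense specified below, and $|\hat v_j|\le M_0+1$. Otherwise the curve stays at $y_j$ until time $T$.

In this section the weights come from a local polynomial fit with bandwidth $h$. Split a batch by index into $L=\lceil5h/(c_{\rm nr}\tau)\rceil$ equal groups, discarding any remainder. Step $j$ uses the points of group $j\bmod L$ within distance $h$ of $y_j$. Let $\mathbf m(u)$ be the vector of monomials of degree at most $k$, and set
$$
u_i=h^{-1}\operatorname{Log}_{y_j}X_i,\qquad G=\sum_i\mathbf m(u_i)\mathbf m(u_i)^\top,\qquad \pi_{ji}=\mathbf m(0)^\top G^{-1}\mathbf m(u_i). \tag{3.2}
$$
The estimate is *available* if $G$ is invertible and $\rho(y_l,y_j)>2h$ for every earlier step $l$ of the same group. The last condition prevents reuse of a response.

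### 3.2 The design

Each batch has $\lfloor N/B\rfloor$ responses. With the exponents (1.2), put
$$
r_b=N^{-a_b},\qquad h_b=r_b^{1/\nu},\qquad w_b=\max(r_{b-1},h_b),\qquad J_b=\lceil r_b^{-4/3}\rceil .
$$
Batch $b$ produces a curve $\gamma_b$ by (3.1)–(3.2) with $h=h_b$ and $J=J_b$. The first batch has density $f_1=p$. For $b\ge2$, positions are drawn independently from the density
$$
f_b(z)\propto\Big\{w_b+\min_t\rho\big(z,\gamma_{b-1}(t)\big)\Big\}^{-d}. \tag{3.3}
$$
If the previous curve is unusually poor, the polynomial tail of $f_b$ still supplies observations near the true one. This is what avoids logarithmic losses.

### 3.3 Convergence rate

**Theorem 3.1 (Minimax rate).** *Fix $\nu\ge1$ and $B\ge1$.*

*(a) Under Assumptions 2.1–2.3, for every $q\ge1$,*
$$
\sup_P\mathbb E_P\,d_\infty(\gamma_B,x)^q\le C_qN^{-qa_B}.
$$

*(b) Suppose that $\mathcal V_\nu$ contains an interior $C^\infty$ field and that the errors are Gaussian with covariance $\sigma^2I$. Then every $B$-batch design and every estimator satisfy*
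$$
\sup_{V\in\mathcal V_\nu}\mathbb P_V\{\rho(\hat x_T,x_T)\ge cN^{-a_B}\}\ge\frac12 .
$$

Each $a_b$ with $b\ge1$ is positive, continuous and nondecreasing in $\nu$. At $\nu=1$ it equals $\frac12\{1-(\frac{d-1}{d+1})^b\}$. Hence, for $B\ge2$, the equation
$$
\nu\,a_{B-1}(\nu)=1/2 \tag{3.4}
$$
has a unique root $\nu_B>1$, and $\nu_B\to1$ as $B\to\infty$. By (1.2), $a_B=1/2$ exactly when $\nu a_{B-1}\ge1/2$. For $B=2$, equation (3.4) reads $2\nu^2=2\nu+d-1$. This gives the following consequence.

**Corollary 3.2.** *In the setting of Theorem 3.1(b), $B\ge2$ batches attain risk $O(N^{-1/2})$ over $\mathcal V_\nu$ if and only if $\nu\ge\nu_B$. In particular $\nu_2=(1+\sqrt{2d-1})/2$, and for $1\le\nu<\nu_2$ the two-batch minimax exponent is*
$$
a_2=\frac{\nu\{2\nu+(d-1)(\nu+1)\}}{(2\nu+d-1)^2}.
$$
*Some fixed number of batches attains $N^{-1/2}$ if and only if $\nu>1$.*

> **Algorithm 1. Batched curve estimation**
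>
> *Input:* $N,B,\nu,x_0,T,c_{\rm nr},M_0$.
> 1. Observe $\lfloor N/B\rfloor$ passive responses and compute $\gamma_1$ by (3.1)–(3.2).
> 2. For $b=2,\dots,B$, draw $\lfloor N/B\rfloor$ positions from (3.3) and compute $\gamma_b$ from their responses.
> 3. Return $\gamma_B$.

## 4 Efficient sampling for Q2

Fix $B\ge2$; the main case is $B=2$. The procedure in this section is tuned at the threshold $\nu_B$, so it does not use the actual smoothness.

### 4.1 The design

The pilot is Algorithm 1 with budget $n_0=\lceil\delta N\rceil$, with $B-1$ batches and with smoothness $\nu_B$. Write $\mathcal D$ for its data, $\gamma$ for its curve, and $\hat R_t$ for transport along $\gamma$ back to $x_0$. For the last batch put
$$
J=\lceil N^{2/3}\rceil,\qquad h=N^{-1/(2\nu_B)}e^{\sqrt{\log N}},\qquad k'=\lfloor\nu_B\rfloor .
$$
Let $\mathcal S=\{\iota/k':\iota\in\mathbb N_0^d,\ \iota_1+\dots+\iota_d\le k'\}$. Polynomials of degree at most $k'$ interpolate uniquely on $\mathcal S$. Let $\varphi_z$, $z\in\mathcal S$, be the Lagrange basis.

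The sites for step $j$ are $X_{jz}=\operatorname{Exp}_{\gamma(t_j)}(h\hat R_{t_j}^{-1}z)$. Each site with $z\ne0$ receives $\lceil\delta N\tau\rceil$ responses. This leaves $n=N\{1-O(\delta)\}$ responses for the central sites $X_{j0}=\gamma(t_j)$.

Central counts $n_j$ with sum $n$ define a probability density $\lambda$ on $[0,T]$, equal to $\lambda_j=n_j/(n\tau)$ on $[t_j,t_{j+1})$. Let $\Lambda_N$ be the finite set of these allocations with $\delta^{1/2}\le\lambda\le\delta^{-1/2}$. The pilot may be used to choose $\lambda\in\Lambda_N$.

Let $\bar Y_{jz}$ be the mean response at $X_{jz}$. The final estimator $\hat x$ is (3.1) with
$$
\hat v_j=\sum_{z\in\mathcal S}\varphi_z(u_j)\,\mathcal P_{X_{jz}\to y_j}\bar Y_{jz},\qquad u_j=h^{-1}\hat R_{t_j}\operatorname{Log}_{\gamma(t_j)}y_j, \tag{4.1}
$$
which is available when $|u_j|\le\delta$. The noncentral weights are then $O(\delta)$. They correct the bias caused by the pilot's error while adding negligible variance.

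We also need rough estimates of the dynamics and the noise. Put $g=N^{-1/(2d+3)}$, and partition $\mathcal M$ into cells of diameter at most $g$ and volume at least $cg^d$. Let $\tilde V(y)$ and $\tilde\Sigma(y)$ be the sample mean and covariance of $\mathcal P_{X_i\to y}Y_i$ over the first-batch points in the cell containing $y$. Both are zero for an empty cell. For each coordinate vector $e$ of $\mathbb R^d$, let $y=\operatorname{Exp}_{\gamma(t)}(g^{1/2}\hat R_t^{-1}e)$ and set
$$
\tilde A_te=g^{-1/2}\hat R_t\{\mathcal P_{y\to\gamma(t)}\tilde V(y)-\tilde V(\gamma(t))\},\qquad
\tilde S_t=\hat R_t\tilde\Sigma(\gamma(t))\hat R_t^{-1}. \tag{4.2}
$$

### 4.2 Curve error and simultaneous tubes

**Assumption 4.1.** The conditional covariance of each error is at least $\omega I$, for a fixed $\omega>0$.

**Assumption 4.2.** That covariance equals $\Sigma(X_i)$, where the unknown field $\Sigma$ has a modulus of continuity common to the model class.

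Coverage needs only Assumption 4.1, which is the nondegeneracy condition of Chang et al. (2026). Assumption 4.2 is used to identify a single limit and to learn the best allocation. Under it, write $S_t=R_t\Sigma(x_t)R_t^{-1}$.

Let $\Lambda$ be the set of probability densities on $[0,T]$ that are bounded away from zero and infinity. For $\lambda\in\Lambda$, let $Z(A,S,\lambda)$ solve
$$
\mathrm dZ_t=A_tZ_t\,\mathrm dt+\lambda(t)^{-1/2}S_t^{1/2}\,\mathrm dW_t,\qquad Z_0=0, \tag{4.3}
$$
where $W$ is standard Brownian motion in $\mathbb R^d$. We use the same notation for other coefficients. The scale of this process is $|\lambda|_*=(\int_0^T\lambda^{-1})^{1/2}\ge T$.

On $[t_j,t_{j+1})$, let $S^N_t$ be the average conditional covariance of the vectors $\hat R_{t_j}Y_i$ observed at $X_{j0}$, and let $\hat S_t$ be their sample covariance. For $0<\alpha<1$, let $\hat c$ be the $(1-\alpha)$-quantile of $\|Z(\tilde A,\hat S,\lambda)\|_\infty$ with the coefficients held fixed. The tube is
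$$
\mathcal T_N(t)=\{y:\rho(y,\hat x_t)\le\hat c/\sqrt N\}. \tag{4.4}
$$

**Theorem 4.3 (Gaussian approximation and coverage).** *Let $\nu>\nu_B$, and let Assumptions 2.1–2.3 and 4.1 hold. Put $v_N(t)=R_t\operatorname{Log}_{x_t}\hat x_t$. For any choice of $\lambda\in\Lambda_N$ based on the pilot, the following hold uniformly over the model class.*

*(a) On an extended probability space there is a Brownian motion $W$, independent of $\mathcal D$, such that*
$$
\mathbb E\Big[|\lambda|_*^{-1}\big\|\sqrt N\,v_N-Z(A,S^N,\lambda)\big\|_\infty\Big]\to0 .
$$
*Under Assumption 4.2, $S^N$ can be replaced by $S$.*

*(b) $\mathbb P\{x_t\in\mathcal T_N(t)\text{ for all }t\le T\}\to1-\alpha$.*

With central counts as equal as possible, the risk and the radius have order $N^{-1/2}$. Under Assumption 4.2 we then have $\sqrt N\,v_N\Rightarrow Z(A,S,1/T)$ in $C([0,T],\mathbb R^d)$ along the full sequence.

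### 4.3 Optimal allocation

Equal counts need not be best, because errors made at different times are amplified differently. Let $F_{\rm mean}(A,S,\lambda)$ and $F_{\rm tube}(A,S,\lambda)$ be the mean and the $(1-\alpha)$-quantile of $\|Z(A,S,\lambda)\|_\infty$. For either criterion $F$, put
$$
F^*(V,\Sigma)=\inf_{\lambda\in\Lambda}F(A,S,\lambda),\qquad
\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda_N}F(\tilde A,\tilde S,\lambda). \tag{4.5}
$$

**Theorem 4.4 (Efficiency among sequential designs).** *Let Assumptions 2.1, 2.2, 4.1 and 4.2 hold.*

*(a) Suppose that $\nu>\nu_B$ and Assumption 2.3 holds, and use the allocation $\hat\lambda$. If $F=F_{\rm mean}$, then*
$$
\sup_P\big|\sqrt N\,\mathbb E_Pd_\infty(\hat x,x)-F^*_{\rm mean}(V,\Sigma)\big|\to0 .
$$
*If $F=F_{\rm tube}$, then $\hat c\to F^*_{\rm tube}(V,\Sigma)$ in probability, uniformly over the model class.*

*(b) Suppose that $\nu>1$, that $V$ is interior, and that the errors are Gaussian with known covariance field $\Sigma$. Let $\mathcal U_N=\{V'\in\mathcal V_\nu:\|V'-V\|_{C^\nu}\le K_N/\sqrt N\}$, where $K_N\to\infty$, and write $x'$ for the curve of $V'$. All sequences of sequential designs and estimators satisfy*
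$$
\liminf_{N\to\infty}\sup_{V'\in\mathcal U_N}\sqrt N\,\mathbb E_{V'}d_\infty(\hat x,x')\ge F^*_{\rm mean}(V,\Sigma).
$$
*For every $u<F^*_{\rm tube}(V,\Sigma)$, they also satisfy*
$$
\limsup_{N\to\infty}\inf_{V'\in\mathcal U_N}\mathbb P_{V'}\{d_\infty(\hat x,x')\le u/\sqrt N\}<1-\alpha .
$$

The constants $F^*$ are positive and continuous in $V$, by (C.1) below. The two parts therefore match whenever $K_N=o(\sqrt N)$. The competing designs in (b) may know both $\Sigma$ and the center $V$, whereas the procedure in (a) knows neither.

> **Algorithm 2. Efficient sampling and simultaneous tube**
>
> *Input:* $N,B,x_0,T,c_{\rm nr},M_0$, level $1-\alpha$ and criterion $F$.
> 1. Run Algorithm 1 with budget $\lceil\delta N\rceil$, $B-1$ batches and smoothness $\nu_B$.
> 2. Compute (4.2) and choose the central counts by (4.5).
> 3. Observe one batch at the sites $X_{jz}$.
> 4. Compute $\hat x$ from (3.1) and (4.1), and return it with the tube (4.4).

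## 5 Discussion

Equation (3.4) has a simple meaning. A pilot with error $r$ leaves perturbations of the field of size $r^\nu$ hidden within its region of uncertainty. One more batch gives the parametric rate exactly when these perturbations are at most of order $N^{-1/2}$.

At $\nu=\nu_B$ we determine the rate but not the constant. The efficiency bound is for Gaussian errors; for another known error law, a likelihood method could improve on sample means. The tuning sequences were chosen for asymptotic analysis, and we have not studied finite-sample performance. The efficient design also requires independent replicates at prescribed sites, so errors shared between readings would need a different analysis.

## Appendix A. Stability of the stepping scheme

By Nash's theorem we may regard $\mathcal M$ as isometrically embedded in a Euclidean space. Compactness gives
$$
|y-z|\le\rho(y,z)\le C|y-z|,\qquad |z-y-\operatorname{Log}_yz|\le C\rho(y,z)^2,\qquad |\mathcal P_{z\to y}v-v|\le C\rho(y,z)|v|. \tag{A.1}
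$$
Let $\Pi_y$ be orthogonal projection onto $T_y\mathcal M$, and put $Q_t=R_t\Pi_{x_t}$. The rows of $Q_t$ form a parallel frame along $x$. A parallel field $E$ along a curve $y$ solves
$$
\dot E=(\mathrm d\Pi_{y}[\dot y])E, \tag{A.2}
$$
and $\dot E$ is normal to $\mathcal M$. Hence $\dot Q_t$ is bounded and vanishes on $T_{x_t}\mathcal M$. Let $\Phi(t,s)$ be the transition matrix of $A$, so that $\partial_t\Phi(t,s)=A_t\Phi(t,s)$ and $\Phi(s,s)=I$.

**Lemma A.1.** *Let $y:[0,t_*]\to\mathcal M$ be Lipschitz, with $t_*\le T$ and $y_0=x_0$. Suppose that $|\dot y-V(y)-\xi|\le\beta$ almost everywhere, for a bounded measurable $\xi$. Put*
$$
e=\sup_t\rho(y_t,x_t),\qquad \Xi=\sup_t\Big|\int_0^t\xi\Big|,\qquad \eta=\beta+\|\xi\|_\infty .
$$

*(a) We have $e\le C(\beta+\Xi)$ and $\|\dot y-\dot x\|_\infty\le C\eta$.*

*(b) If $\eta\le1$ and $x$ satisfies (2.1) with constant $c'$, then $y$ satisfies it with constant $c'-C\sqrt\eta$.*

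*(c) If $\nu>1$, then both $Q_t(y_t-x_t)$ and $R_t\operatorname{Log}_{x_t}y_t$ equal*
$$
\int_0^t\Phi(t,s)Q_s\xi(s)\,\mathrm ds+O(\beta+e^{\nu\wedge2}),
$$
*uniformly in $t$.*

*Proof.* The field is Lipschitz, so $|y_t-x_t|\le C\int_0^t|y_s-x_s|\,\mathrm ds+T\beta+\Xi$. Gronwall's inequality gives the first bound in (a). The second follows because $\Xi\le T\|\xi\|_\infty$.

If $|t-s|\le\sqrt\eta$, then (a) and (A.1) give
$$
\rho(y_s,y_t)\ge|x_s-x_t|-C\eta|t-s|\ge\rho(x_s,x_t)-C|t-s|^2-C\eta|t-s| .
$$
Otherwise use $\rho(y_s,y_t)\ge\rho(x_s,x_t)-2e$ and $e\le C\eta\le C\sqrt\eta\,|t-s|$. This proves (b).

For (c), put $z_t=Q_t(y_t-x_t)$. By (A.1), $z_t=R_t\operatorname{Log}_{x_t}y_t+O(e^2)$ and $\dot Q_t(y_t-x_t)=O(e^2)$. The covariant derivative is the tangential part of the ambient derivative. Taylor's formula therefore gives $Q_t\{V(y_t)-V(x_t)\}=A_tz_t+O(e^{\nu\wedge2})$. Thus $\dot z=Az+Q\xi+O(\beta+e^{\nu\wedge2})$, and variation of constants finishes the proof. ∎

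The next lemma applies to both choices of weights. It is conditional on the past and on all positions in the current batch. Given a tolerance $0<\ell\le1$, call step $j$ *regular* if all earlier steps were regular and executed, $\hat v_j$ is available, and $\rho(y_j,x_{t_j})\le\ell$. At a regular step put
$$
\xi_j=\sum_i\pi_{ji}\,\mathcal P_{X_i\to y_j}\varepsilon_i,
$$
and put $\xi_j=0$ otherwise. Let $\xi(t)=\xi_j$ on $[t_j,t_{j+1})$.

**Lemma A.2.** *Let $J\le N$, and suppose that $\beta,\varsigma>0$ satisfy the following conditions.*

1. *At each regular step, $|\hat v_j-V(y_j)-\xi_j|\le\beta$ and $\sum_i\pi_{ji}^2\le\varsigma^2/\tau$.*
2. *The estimate $\hat v_j$ is available whenever $\rho(y_j,x_{t_j})\le\ell$ and $\rho(y_l,y_j)\ge c_{\rm nr}(t_j-t_l)/2$ for all $l<j$.*
3. *$\beta+\tau+\varsigma\log N\le\delta\ell$ and $\varsigma\log N\le\delta\sqrt\tau$.*

*Then, with overwhelming probability, all steps are regular and executed, and*
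$$
\|\xi\|_\infty\le\delta,\qquad d_\infty(\hat x,x)\le C(\beta+\tau+\varsigma\log N),\qquad \|\dot{\hat x}-\dot x\|_\infty\le C\delta .
$$
*Moreover $\mathbb E\,d_\infty(\hat x,x)^q\le C_q(\beta+\tau+\varsigma)^q$ for every $q\ge1$.*

*Proof.* Let $\mathcal F_j$ be generated by the indices and errors used before step $j$. The weights and the regularity of step $j$ are $\mathcal F_j$-measurable, and different steps use disjoint index sets. For fixed disjoint sets $I_0,\dots,I_j$, the event that these are the sets used depends only on errors in $I_0\cup\dots\cup I_{j-1}$. The errors used at step $j$ therefore keep their independent laws given $\mathcal F_j$.

It follows that each coordinate of $\xi_j$ is conditionally centered and sub-Gaussian, with variance proxy $\sigma^2\varsigma^2/\tau$. The exponential maximal inequality and a union bound give
$$
\mathbb P(\Xi>u\varsigma)\le Ce^{-cu^2},\qquad \mathbb P(\|\xi\|_\infty>u\varsigma/\sqrt\tau)\le CJe^{-cu^2}. \tag{A.3}
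$$
So, with overwhelming probability, $\Xi\le\varsigma\log N$ and $\|\xi\|_\infty\le\delta$.

On this event, suppose that the steps before $j$ were regular and executed. Their speeds are bounded, so
$$
|\dot{\hat x}-V(\hat x)-\xi|\le\beta+C\tau\quad\text{on }[0,t_j]. \tag{A.4}
$$
For large $N$, Lemma A.1(a) gives $\rho(y_j,x_{t_j})\le C\delta\ell\le\ell$. Lemma A.1(b) gives the separation in condition 2. Step $j$ is thus regular. It is executed because $|\hat v_j|\le M_0+\beta+\delta$.

By induction, (A.4) holds on $[0,T]$, and Lemma A.1(a) gives the displayed bounds. It also gives $d_\infty(\hat x,x)\le C(\beta+\tau+\Xi)$ on the same event. The moment bound follows from (A.3), since the loss is bounded and the complementary event has probability $O(\tau^q)$. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Upper bound

Put $e_b=d_\infty(\gamma_b,x)$. We prove by induction on $b$ that all moments of $e_b/r_b$ are bounded and that, with overwhelming probability,
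$$
e_b\le r_b(\log N)^{C},\qquad \|\dot\gamma_b-\dot x\|_\infty\le C\delta. \tag{B.1}
$$

Drop the subscript from $r_b,h_b,w_b,f_b$. We have $\tau\asymp r^{4/3}$ and $r\le h\le w\le1$. We also have
$$
N(h/w)^{d-1}\ge r^{-2},\qquad r\le N^{-c}w. \tag{B.2}
$$
The first inequality follows from $a_b\le1/2$ if $w=h$, and from the second term of the minimum in (1.2) if $w=r_{b-1}$. The second follows from $r=h^\nu$ if $\nu>1$, and from $a_b>a_{b-1}$ if $\nu=1$.

Let $K=1$ if $b=1$, and $K=(1+e_{b-1}/r_{b-1})^d$ otherwise. By the induction hypothesis, $K$ has bounded moments of all orders, and $K\le(\log N)^C$ with overwhelming probability. Condition on a past for which the last bound holds.

*The density.* Call $y$ *close* if it is within distance $w$ of the true curve. We claim that, for close $y$,
$$
\underline f(y):=\inf_{\rho(z,y)\le2h}f(z)\ge\frac{c\,w^{1-d}}K,\qquad \sup_{\rho(z,y)\le2h}f(z)\le C\underline f(y). \tag{B.3}
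$$
For $b=1$ we have $w=1$, and this is Assumption 2.3.

For $b\ge2$, the curve $\gamma_{b-1}$ has bounded length, so its $u$-neighborhood has volume at most $Cu^{d-1}$. The normalizing integral in (3.3) is therefore at most
$$
C\int_0^\infty(w+u)^{-d-1}u^{d-1}\,\mathrm du\le C/w .
$$
On the ball in (B.3), the expression in braces in (3.3) is at most $4w+e_{b-1}$. It varies there by a factor of at most five. Since $w\ge r_{b-1}$, this proves (B.3).

*The Gram matrices.* Each group has $n'\asymp N\tau/h$ points. For close $y$, (B.2) and (B.3) give
$$
\mu(y):=n'h^d\underline f(y)\ge\frac{c\,\tau}{Kr^2}\ge N^{c}.
$$
Partition $\mathcal M$ into cells of diameter at most $\delta h$ and volume at least $c(\delta h)^d$, for example the Voronoi cells of a maximal $\delta h/2$-separated set. A cell that meets the $h$-ball of a close point has expected count at least $c\delta^dN^c$ in each group. There are polynomially many cells and groups. By Chernoff's inequality, all these counts lie within a factor $1\pm\delta$ of their means with overwhelming probability.

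Condition on such positions, and consider the matrix $G$ of (3.2) for any group and any close center $y$. Its summand varies by $O(\delta)$ on a cell inside the $h$-ball. The cells crossing the boundary of that ball have total volume $O(\delta h^d)$. Hence $G$ differs from its population value by $O(\delta\mu(y))$.

By (B.3) and linear independence of the monomials on the unit ball, the population value has eigenvalues of order $\mu(y)$. So does $G$, simultaneously for all close $y$ and all groups.

*The steps.* The number of points in a fit is the first diagonal entry of $G$. Thus, at a close center,
$$
\sum_i\pi_{ji}^2=\mathbf m(0)^\top G^{-1}\mathbf m(0)\le\frac C{\mu(y_j)}\le\frac{CKr^2}\tau,\qquad \sum_i|\pi_{ji}|\le C .
$$
The maps $u\mapsto\mathcal P_{\operatorname{Exp}_yu\to y}V(\operatorname{Exp}_yu)$ are uniformly $C^\nu$ near zero, and the weights reproduce polynomials of degree $k$. The bias of $\hat v_j$ is therefore at most $Ch^\nu=Cr$.

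Apply Lemma A.2 with $\ell=w$, $\beta=Cr$ and $\varsigma=C\sqrt K\,r$. Condition 1 has just been checked. Condition 2 holds because $G$ is invertible and $c_{\rm nr}L\tau/2>2h$. Condition 3 follows from (B.2) and $\sqrt\tau\asymp r^{2/3}$.

The lemma gives (B.1), and it bounds the conditional $q$th moment of $e_b$ by $C_qK^{q/2}r^q$. The excluded events have probability $O(r^q)$. Taking expectations completes the induction. ∎

### B.2 Lower bound

Let $V_0$ be a smooth interior field. Flow a small transversal disc through $x_0$ along $V_0$. Its curve is embedded, so after rescaling the disc we obtain coordinates $\Psi(s,u)$ on a neighborhood of $[0,T]\times\{u\in\mathbb R^{d-1}:|u|\le2\}$. In these coordinates $V_0=\partial_s$ and $x_0=\Psi(0,0)$.

Choose smooth functions $\psi_0,\dots,\psi_B\ge0$ with integral one, supported in successive disjoint closed subintervals of $(0,T)$. Choose a smooth $\chi$ that equals one on $|u|\le1/2$ and vanishes for $|u|\ge1$.

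*The prior.* Suppose first that $a_B<1/2$. The sequence $a_b$ is nondecreasing, so (1.2) gives
$$
Nr_l^2(h_l/r_{l-1})^{d-1}=1,\qquad 1\le l\le B. \tag{B.4}
$$
Put $h_0=r_0=1$. Let $\theta_0,\dots,\theta_B$ be independent, with $\theta_l$ uniform on the ball of radius $\epsilon_lr_l$ in $\mathbb R^{d-1}$. The positive constants $\epsilon_l$ are chosen below, with $\epsilon_0\le1/4$ and $\epsilon_l\le\epsilon_{l-1}/2$. Put $u_{-1}=0$ and $u_l=\theta_0+\dots+\theta_l$, and define
$$
D_l(s,u)=\psi_l(s)\,\chi\Big(\frac{u-u_{l-1}}{h_l}\Big)\,\theta_l\cdot\partial_u,\qquad V_\theta=V_0+\sum_{l=0}^BD_l .
$$
The fields $D_l$, extended by zero, are smooth and have disjoint supports. They satisfy $\|D_l\|_{C^\nu}\le C\epsilon_lr_lh_l^{-\nu}=C\epsilon_l$. By Lemma A.1(b), $V_\theta\in\mathcal V_\nu$ when $\epsilon_0$ is small.

Since $|\theta_l|\le h_l/2$, the curve of $V_\theta$ stays where the $l$th cutoff equals one while it crosses the support of $\psi_l$. During that time it moves from $u_{l-1}$ to $u_l$. Hence $x_T=\Psi(T,u_B)$.

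*A comparison experiment.* Let $\mathbb P$ be the joint law of $\theta$, the randomization and the data. Define $\mathbb Q$ using the same prior and design rule, but generate the responses of batch $b$ from $V_0+D_0+\dots+D_{b-1}$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac1{2\sigma^2}\sum_{l=1}^B\mathbb E_{\mathbb Q}\sum_{i\text{ in batches }1,\dots,l}|D_l(X_i)|^2 .
$$

Under $\mathbb Q$, the sizes and positions of batches $1,\dots,l$ depend on $\theta$ only through $\theta_0,\dots,\theta_{l-2}$. Given these sizes, positions and parameters, $\theta_{l-1}$ is still uniform. Each position therefore lies in the support of $D_l$ with conditional probability at most $\{h_l/(\epsilon_{l-1}r_{l-1})\}^{d-1}$. There are at most $N$ positions, and $|D_l|\le C\epsilon_lr_l$. By (B.4),
$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\sum_{l=1}^B\epsilon_l^2\,\epsilon_{l-1}^{1-d}.
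$$
Choose $\epsilon_1,\dots,\epsilon_B$ in turn to make this at most $1/8$. By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are within $1/4$ in total variation.

Under $\mathbb Q$, the vector $\theta_B$ is independent of $(\hat x,u_{B-1})$. The map $\Psi(T,\cdot)$ is bi-Lipschitz, so $\mathbb Q\{\rho(\hat x_T,x_T)<cr_B\}\le1/4$ for small $c$. The same event has $\mathbb P$-probability at most $1/2$, which proves the claim.

If $a_B=1/2$, use only $D_0$, with $\theta_0$ uniform on the ball of radius $\epsilon_0N^{-1/2}$. Let $\mathbb Q$ generate all responses from $V_0$. The relative entropy is at most $C\epsilon_0^2$, and the same final argument applies. ∎

## Appendix C. Proofs for Section 4

We use three standard results. In the first two, $G$ is a centered Gaussian element of a separable Banach space.

- For every $a$, $\mathbb P(\|G+a\|\le u)\le\mathbb P(\|G\|\le u)$. The same then holds for random $a$ independent of $G$ (Anderson, 1955).
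- The function $u\mapsto\mathbb P(\|G\|\le u)$ is log-concave (Borell, 1974).
- Convergence in the Wasserstein distance $\mathsf W_q$ is equivalent to weak convergence together with convergence of $q$th moments, and optimal couplings can be selected measurably (Villani, 2009, Theorem 6.9 and Corollary 5.22).

### C.1 The Gaussian processes

**Lemma C.1.** *Consider measurable coefficients with $\|A_t\|\le C_0$ and $C_0^{-1}I\preceq S_t\preceq C_0I$, and allocations in $\Lambda$. Drive all processes by the same $W$.*

*(a) For any two such triples,*
$$
\mathbb E\|Z(A,S,\lambda)-Z(A',S',\lambda')\|_\infty\le C(\|A-A'\|_\infty+\|S-S'\|_\infty)|\lambda|_*+C\|\lambda^{-1/2}-\lambda'^{-1/2}\|_{L^2}.
$$

*(b) The laws of $\|Z(A,S,\lambda)\|_\infty/|\lambda|_*$ have compact closure in $\mathsf W_1$. Every law in this closure has a continuous distribution function that vanishes at zero and is strictly increasing on $[0,\infty)$.*

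*(c) Suppose that $\lambda$ is constant, and $S$ varies by at most $\varpi$, on each cell of a grid of mesh $\tau$. Let $\bar W$ interpolate $W$ linearly on that grid, and let $\bar Z$ solve (4.3) with $\bar W$ in place of $W$. Then*
$$
\mathbb E\|Z-\bar Z\|_\infty\le C(\varpi+\tau)|\lambda|_*+C\tau^{1/4}\|\lambda^{-1/2}\|_\infty .
$$

*Proof.* Write $Z_t=\Phi(t,0)M_t$, where $M_t=\int_0^t\Theta_s\lambda(s)^{-1/2}\,\mathrm dW_s$ and $\Theta_s=\Phi(0,s)S_s^{1/2}$. The matrices $\Phi$ and $\Theta$ are bounded, have bounded inverses, and are Lipschitz functions of $(A,S)$ in the supremum norm. Doob's inequality gives (a). It also gives $\mathbb E\|Z\|_\infty^2\le C|\lambda|_*^2$, which implies the compactness in (b).

Adding an independent Gaussian martingale to $M$ produces a Brownian motion run with the clock $C\int_0^t\lambda^{-1}$. Also $\operatorname{Cov}(Z_T)\succeq c|\lambda|_*^2I$. For a standard Brownian motion $W'$, Anderson's inequality therefore gives
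$$
0<\mathbb P\Big(C\sup_{t\le1}|W'_t|\le u\Big)\le\mathbb P(\|Z\|_\infty\le u|\lambda|_*)\le\mathbb P(c|W'_1|\le u)<1,\qquad u>0 .
$$
These bounds and log-concavity pass to weak limits. A positive log-concave function is continuous on $(0,\infty)$, and the upper bound gives continuity at zero. If such a distribution function were constant on an interval, concavity of its logarithm would keep it constant from then on, at a value below one. This is impossible, so (b) holds.

For (c), let $\bar\Theta$ take the left endpoint value of $\Theta$ on each cell. Since $W-\bar W$ vanishes on the grid,
$$
\Phi(0,t)(Z_t-\bar Z_t)=\int_0^t(\Theta-\bar\Theta)\lambda^{-1/2}\,\mathrm d(W-\bar W)+\bar\Theta_t\lambda(t)^{-1/2}(W_t-\bar W_t).
$$
Doob's inequality bounds the expected supremum of the integral against $W$ by $C(\varpi+\tau)|\lambda|_*$. The integral against $\bar W$ is its conditional expectation given the grid values, so it obeys the same bound. Finally, summing over cells gives $\mathbb E\|W-\bar W\|_\infty^4\le C\tau$. ∎

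On the compact set in (b), the distribution functions are equicontinuous. The mean and the $(1-\alpha)$-quantile are positive and uniformly continuous there. Together with (a), this gives, for both criteria and uniformly over the coefficients,
$$
F(A,S,\lambda)\asymp|\lambda|_*,\qquad
\sup_{\lambda\in\Lambda}\Big|\frac{F(A',S',\lambda)}{F(A,S,\lambda)}-1\Big|\to0\quad\text{as }\|A-A'\|_\infty+\|S-S'\|_\infty\to0. \tag{C.1}
$$
Compactness and strict monotonicity also give
$$
\sup_{A,S,\lambda}\mathbb P\{\|Z(A,S,\lambda)\|_\infty\le\kappa F_{\rm tube}(A,S,\lambda)\}<1-\alpha\qquad\text{for each }\kappa<1. \tag{C.2}
$$

### C.2 The pilot

All $o(1)$ terms in Sections C.2–C.4 are uniform over the model class. Since $\nu>\nu_B$, the fields are uniformly bounded in $C^{\nu_B}$. By (B.1) and (3.4), the pilot satisfies, with overwhelming probability,
$$
d_\infty(\gamma,x)\le N^{-1/(2\nu_B)}(\log N)^C\le\delta h/2,\qquad \sup_t\|\hat R_t\Pi_{\gamma(t)}-Q_t\|\le C\delta. \tag{C.3}
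$$
The second bound follows from $\|\dot\gamma-\dot x\|_\infty\le C\delta$ and Gronwall's inequality applied to (A.2).

With overwhelming probability, each cell used in (4.2) contains at least $c\delta Ng^d$ first-batch points. Given the positions, consider the cell averages of $\varepsilon_i$ and of the centered matrices $\varepsilon_i\varepsilon_i^\top$. By Chebyshev's inequality, they all have norm at most $g$, except with probability
$$
\frac{Cg^{-d}}{\delta Ng^{d+2}}=\frac{Cg}\delta\le N^{-c}.
$$
On this event (A.1) gives $\sup|\tilde V-V|\le Cg$. Under Assumption 4.2 it also gives $\sup\|\tilde\Sigma-\Sigma\|=o(1)$.

The difference quotient in (4.2) then differs from $\hat R_t(\nabla V)_{\gamma(t)}\hat R_t^{-1}$ by $O(g^{1/2}+g^{(\nu\wedge2-1)/2})$. Combining this with (C.3), we have, with probability at least $1-N^{-c}$,
$$
\|\tilde A-A\|_\infty=o(1)\qquad\text{and, under Assumption 4.2,}\qquad\|\tilde S-S\|_\infty=o(1). \tag{C.4}
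$$

### C.3 Proof of Theorem 4.3

Condition on a pilot satisfying (C.3). The sites, the allocation and $S^N$ are then fixed, and $\omega I\preceq S^N\preceq\sigma^2I$.

*Linearization.* Put $\nu'=\min(\nu,k'+1)$, so that $k'\le\nu_B<\nu'\le k'+1$. The map
$$
u\mapsto\mathcal P_{z(u)\to y_j}V(z(u)),\qquad z(u)=\operatorname{Exp}_{\gamma(t_j)}(\hat R_{t_j}^{-1}u),
$$
is uniformly $C^{\nu'}$ near zero and equals $V(y_j)$ at $hu_j$. The mean part of (4.1) is its Lagrange interpolant on $h\mathcal S$, evaluated at $hu_j$. The bias is therefore at most $\beta=Ch^{\nu'}\le N^{-1/2-c}$.

For $|u_j|\le\delta$ we have $\varphi_0(u_j)=1+O(\delta)$, and $\varphi_z(u_j)=O(\delta)$ for $z\ne0$. The squared weights of the noncentral responses thus sum to at most
$$
\frac{C\delta^2}{\delta N\tau}\le\frac{C\delta^{1/2}}{n_j}, \tag{C.5}
$$
where we used $\lambda\le\delta^{-1/2}$. The squared central weights sum to at most $C/n_j$.

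Hence Lemma A.2 applies with $\ell=\delta h/2$ and $\varsigma=CN^{-1/2}\delta^{-1/4}$. Its condition 2 follows from (C.3), and its condition 3 from $\nu_B>1$ and $\tau\asymp N^{-2/3}$.

Put $\zeta(t)=Q_{t_j}\xi_j$ on $[t_j,t_{j+1})$. By (A.4), Lemma A.1(c) and $\|Q_t-Q_{t_j}\|\le C\tau$,
$$
v_N(t)=\int_0^t\Phi(t,s)\zeta(s)\,\mathrm ds+O(N^{-1/2-c}) \tag{C.6}
$$
uniformly in $t$, on an event of overwhelming probability on which all steps are regular.

*Coupling.* Let $\Gamma_j=n_j^{-1/2}\sum\hat R_{t_j}\varepsilon_i$, summed over the responses at $X_{j0}$. These vectors are independent, with covariances $S^N_{t_j}$. Each is a normalized sum of at least $N^{1/4}$ independent centered vectors with bounded fourth moments.

Lyapunov's theorem, applied along subsequences on which the covariance converges, shows that the $\mathsf W_2$ distance from the law of $\Gamma_j$ to $N(0,S^N_{t_j})$ is uniformly $o(1)$. Coupling separately for each $j$, we obtain independent standard normal vectors $U_j$ with
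$$
\Gamma_j=(S^N_{t_j})^{1/2}U_j+\eta_j .
$$
Here the $\eta_j$ are independent and centered, and $\mathbb E|\eta_j|^2=o(1)$. Adding independent Brownian bridges gives a Brownian motion $W$ with grid increments $\sqrt\tau\,U_j$. Its conditional law does not depend on the pilot. For pilots that violate (C.3), take any independent $W$.

Put $\eta'_j=\sqrt{n_j}\,Q_{t_j}\xi_j-\Gamma_j$ at regular steps, and $\eta'_j=0$ otherwise. These are martingale differences. By (A.1) and (C.3), at a regular step,
$$
\varphi_0(u_j)\,Q_{t_j}\mathcal P_{\gamma(t_j)\to y_j}=\hat R_{t_j}+O(\delta).
$$
Together with (C.5), this gives $\mathbb E|\eta'_j|^2\le C\delta^{1/2}$.

At a regular step,
$$
\sqrt n\,\zeta(t)=(\tau\lambda_j)^{-1/2}\{(S^N_{t_j})^{1/2}U_j+\eta_j+\eta'_j\}.
$$
Multiply (C.6) by $\sqrt n$ and insert this expression. The first term gives exactly the process $\bar Z(A,S^N,\lambda)$ of Lemma C.1(c).

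For each of the other two terms, factor out $\Phi(t,0)$. At grid times what remains is a martingale with second moment at most $o(1)\sum_j\tau/\lambda_j=o(1)|\lambda|_*^2$. The square of the largest contribution from an incomplete cell is at most $C\sum_j(\tau/\lambda_j)(|\eta_j|^2+|\eta'_j|^2)$, whose mean obeys the same bound.

Now apply Doob's inequality, Lemma C.1(c) with $\varpi=0$, and $n/N\to1$. The event on which (C.6) fails contributes $o(1)$ by Cauchy–Schwarz, since $v_N$ is bounded. For every pilot satisfying (C.3), we conclude that
$$
\mathbb E\big[\|\sqrt N\,v_N-Z(A,S^N,\lambda)\|_\infty\mid\mathcal D\big]\le o(1)\,|\lambda|_* . \tag{C.7}
$$
The other pilots contribute $o(1)$ in the same way. Under Assumption 4.2, (C.3) gives $\|S^N-S\|_\infty=o(1)$, so Lemma C.1(a) allows $S$ in (C.7). This proves (a).

*Coverage.* Responses at one central site have a common mean. Bernstein's inequality and a union bound therefore give $\|\hat S-S^N\|_\infty\le\delta$ with overwhelming probability. By (C.1) and (C.4),
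$$
\hat c=F_{\rm tube}(A,S^N,\lambda)+o_{\mathbb P}(1)\,|\lambda|_* .
$$
The tube covers the curve exactly when $\sqrt N\|v_N\|_\infty\le\hat c$. Divide by $|\lambda|_*$, and use (C.7) and the equicontinuity from Lemma C.1(b). This proves (b). ∎

### C.4 Proof of Theorem 4.4(a)

On the event (C.4), relation (C.1) and the definition of $\hat\lambda$ give
$$
F(A,S,\hat\lambda)\le\{1+o(1)\}\min_{\lambda\in\Lambda_N}F(A,S,\lambda).
$$

Fix $\lambda\in\Lambda$, average it over each time cell, and round the cumulative counts to integers. Since $n\tau\to\infty$, this gives, for large $N$, elements $\lambda_N\in\Lambda_N$ with $\lambda_N^{-1/2}\to\lambda^{-1/2}$ in $L^2$. By Lemma C.1(a,b) and $\Lambda_N\subset\Lambda$, the minimum above tends to $F^*$ for each fixed $(A,S)$.

The pairs $(A,S)$ arising in the model class are bounded and equicontinuous in time, so they form a totally bounded set. By (C.1), the convergence is uniform over this set. Thus $F(A,S,\hat\lambda)=F^*+o(1)$ with probability at least $1-N^{-c}$.

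For the quantile criterion, the claim now follows from (C.1) and the consistency of $(\tilde A,\hat S)$ for $(A,S)$. For the mean criterion, (C.7) and (C.1) give
$$
\sqrt N\,\mathbb E[d_\infty(\hat x,x)\mid\mathcal D]=\{1+o(1)\}F_{\rm mean}(A,S,\hat\lambda)
$$
on the event (C.3). The right side is always $O(\delta^{-1/4})$, so failure of (C.4) contributes $o(1)$ to its expectation. Failure of (C.3) contributes $o(1)$ because the loss is bounded. ∎

### C.5 Proof of Theorem 4.4(b)

Fix $0<\epsilon<1$. Divide $[0,T]$ into $M$ intervals $I_m$ of length $\Delta=T/M$, and let $\eta>0$. We will choose $M$ and then $\eta$, both independently of $N$.

*Perturbations.* We construct smooth fields of linear maps $H_m(y):\mathbb R^d\to T_y\mathcal M$, with disjoint supports, such that
$$
H_m^*\Sigma^{-1}H_m\preceq I\ \text{ on }\mathcal M,\qquad \int_0^T\big\|R_tH_m(x_t)-\mathbf 1_{I_m}(t)S_t^{1/2}\big\|\,\mathrm dt\le\eta. \tag{C.8}
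$$
Take closed intervals $I'_m$ that almost fill the interiors of the $I_m$. Because $x$ is injective, the arcs $x(I'_m)$ have disjoint neighborhoods, each meeting the curve only in $x(I_m)$.

On each arc, approximate $\kappa R_t^{-1}S_t^{1/2}$ uniformly by a smooth field of maps, with $\kappa<1$ close to one. The matrix inequality in (C.8) is then strict on the arc, and hence on a smaller neighborhood of it. Multiply by a cutoff with values in $[0,1]$ that is supported in this neighborhood and equals one on the arc. This gives (C.8).

Let $\theta_1,\dots,\theta_M$ be independent $N(0,(M/\epsilon)I)$ vectors, and put
$$
V_\theta=V+N^{-1/2}\sum_mH_m\theta_m,\qquad (\mathcal K\theta)(t)=\sum_m\int_0^t\Phi(t,s)R_sH_m(x_s)\theta_m\,\mathrm ds .
$$
Since $V$ is interior, Lemma A.1(b) shows that $V_\theta\in\mathcal U_N$ with prior probability tending to one. By Lemma A.1(a,c), its curve $x^\theta$ satisfies $\sqrt N\,Q(x^\theta-x)\to\mathcal K\theta$, uniformly in time and over bounded sets of $\theta$. Each $Q_t$ is a contraction. With $\hat z=\sqrt N\,Q(\hat x-x)$, we therefore have, uniformly over such sets,
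$$
\sqrt N\,d_\infty(\hat x,x^\theta)\ge\|\hat z-\mathcal K\theta\|_\infty-o(1). \tag{C.9}
$$

*The posterior.* The sampling rule contributes no factor involving $\theta$ to the likelihood. The posterior is thus Gaussian for every sequential design. Its precision matrix is block diagonal, with blocks
$$
\frac\epsilon MI+\frac1N\sum_i(H_m^*\Sigma^{-1}H_m)(X_i)\preceq\Big(\frac\epsilon M+\mu_m\Big)I .
$$
Here $\mu_m$ is the fraction of the budget spent in the support of $H_m$. We increase these fractions if necessary so that they sum to one.

Let $\zeta^\mu$ have independent blocks with laws $N(0,(\epsilon/M+\mu_m)^{-1}I)$. Given the data, $\theta$ is distributed as $\zeta^\mu$ plus an independent vector. Anderson's inequality gives, for all $u$,
$$
\mathbb P(\|\hat z-\mathcal K\theta\|_\infty\le u\mid\text{data})\le\mathbb P(\|\mathcal K\zeta^\mu\|_\infty\le u), \tag{C.10}
$$
where $\mu$ is held fixed on the right.

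*Comparison with the diffusion.* For fixed $\mu$, let $\lambda^\mu=(\epsilon/M+\mu_m)/\{(1+\epsilon)\Delta\}$ on $I_m$. Then $\lambda^\mu\in\Lambda$ and $\lambda^\mu\ge\epsilon/(2T)$. Realize $\sqrt{1+\epsilon}\,\zeta^\mu_m$ as the value of $(\lambda^\mu)^{-1/2}\,\mathrm d\bar W/\mathrm dt$ on $I_m$, where $\bar W$ interpolates $W$ on the grid of mesh $\Delta$.

By (C.8), the processes $\sqrt{1+\epsilon}\,\mathcal K\zeta^\mu$ and $\bar Z(A,S,\lambda^\mu)$ differ in expected supremum norm by at most $C\eta M^{3/2}\epsilon^{-1/2}$. Using Lemma C.1(c) and the continuity of $S$, choose $M$ large and then $\eta$ small so that
$$
\sup_\mu\mathbb E\big\|\sqrt{1+\epsilon}\,\mathcal K\zeta^\mu-Z(A,S,\lambda^\mu)\big\|_\infty\le\epsilon^2. \tag{C.11}
$$

*Conclusion.* Truncate the scaled loss at a fixed level $D$, so that prior mass outside $\mathcal U_N$ has vanishing effect. The prior does not depend on $N$. Hence (C.9) and (C.10) give
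$$
\liminf_N\sup_{V'\in\mathcal U_N}\sqrt N\,\mathbb E_{V'}d_\infty(\hat x,x')\ge\inf_\mu\mathbb E\min(\|\mathcal K\zeta^\mu\|_\infty,D).
$$
The second moments of $\|\mathcal K\zeta^\mu\|_\infty$ are bounded uniformly in $\mu$, so we may let $D\to\infty$. By (C.11), the resulting bound is at least $(F^*_{\rm mean}-\epsilon^2)/\sqrt{1+\epsilon}$. Letting $\epsilon\to0$ proves the first assertion.

In the same way, (C.9)–(C.11) and Markov's inequality give
$$
\limsup_N\inf_{V'\in\mathcal U_N}\mathbb P_{V'}\{\sqrt N\,d_\infty(\hat x,x')\le u\}\le\sup_{\lambda\in\Lambda}\mathbb P\big\{\|Z(A,S,\lambda)\|_\infty\le\sqrt{1+\epsilon}\,(u+\epsilon)+\epsilon\big\}+\epsilon .
$$
If $u<F^*_{\rm tube}$, there is a $\kappa<1$ such that, for all small $\epsilon$, the threshold on the right is at most $\kappa F_{\rm tube}(A,S,\lambda)$ for every $\lambda$. Applying (C.2) and letting $\epsilon\to0$ proves the second assertion. ∎
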